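# How Many Students Can One Teacher Trap? Local Minima of Teacher-Student Distillation with the Squared Loss

Claude

*Autonomous unpublished manuscript*

We ask how many student neurons can share one teacher neuron at a local minimum of the squared loss. The neurons have unit norm, the teachers are orthonormal, and the activation is the Hermite polynomial of even degree $\rho\ge4$. For one teacher we find every local minimum, at every such degree and every width up to the input dimension. The trapped students form a regular simplex, and their largest possible number is **four if $\rho\le8$ and three if $\rho\ge10$**. For many teachers, the bound of three holds once $\rho$ exceeds a constant times the logarithm of the student width $n$. In the exact and under-parameterized regimes, with $\rho$ above a polynomial in $n$, every local minimum consists of copies, pairs and triangles, and every such pattern occurs. Consequently every local minimum learns at least $\lceil n/3\rceil$ teachers and achieves a fraction $2/(3\sqrt3)-o(1)$ of the optimal loss reduction. Both bounds are sharp.

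**Contents.** 1 Introduction. 2 Critical point analysis. 3 Generalizing to many teachers. 4 Broader connections. 5 Discussion and future directions. A Critical point analysis proofs. B Many-teacher proofs.

## 1 Introduction

Ottlik found "tight-balance" critical points, at which two students straddle one teacher and their mutual repulsion cancels its attraction. Why two? Could a teacher hold ten students, or all of them?

There are two reasons to ask. (1) The answer decides how much a network has learned when it is stuck. If one teacher can absorb all the students, a local minimum may be nearly useless. (2) The answer measures what the squared loss gains over the correlation loss, for which placing every student on one teacher is optimal.

First-order conditions do not settle the question, since critical points exist with arbitrarily many students around one teacher. The limit comes from stability.

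### 1.1 Related works

Ottlik lists the critical points for two students and two teachers, embeds tight-balance pairs in wider networks, and identifies the global minima. Şimşek et al. (2024) analyze the correlation loss, under which students do not interact. Ren et al. (2025) prove recovery under the squared loss with trainable norms and mild over-parameterization. They follow trajectories and do not classify minima.

For ReLU networks, Safran and Shamir (2018) certify particular spurious minima by computer, and Huang et al. (2026) describe families of minima through a block-symmetric ansatz. Arjevani and Vinograd (2023) construct symmetric families of critical points for tensor decomposition. Sandbrink et al. (2026) observe two students aligning with one teacher in a two-neuron model. Our results apply to all local minima and assume no symmetry.

The closest results in spirit concern clustering. Qian et al. (2020) and Chen et al. (2020) show that local minima of $k$-means and of Gaussian mixture likelihoods split into many-fit-one and one-fit-many groups. In our model we determine the possible sizes and shapes of the groups. We know of no earlier result of this kind for a teacher-student loss.

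We borrow two ideas. Stress matrices come from rigidity theory (Connelly, 1982), and proving their positivity by moving into an unused dimension is standard in low-rank optimization (Journée et al., 2010). Summing second variations to obtain a Laplacian is the idea behind Earnshaw's theorem.

### 1.2 Our model

The teachers $v_1,\dots,v_k$ are the first $k$ standard basis vectors of $\mathbb R^d$. The students $w_1,\dots,w_n$ are unit vectors and form the rows of $W$. Throughout, $n\le d$, $\rho\ge4$ is even, and

$$G=WW^\top,\qquad p=\rho-1,\qquad h=\rho/2.$$

Let $H_\rho$ be the normalized Hermite polynomial. For standard Gaussian $x$ and unit $u,w$, we have $\mathbb E[H_\rho(u^\top x)H_\rho(w^\top x)]=(u^\top w)^\rho$ (O'Donnell, 2021, Proposition 11.31). Hence

$$L(W)=\frac12\,\mathbb E\Big(\sum_iH_\rho(w_i^\top x)-\sum_jH_\rho(v_j^\top x)\Big)^2=\frac{n+k}2+E(W),$$

$$E(W)=\sum_{i<l}G_{il}^\rho-\sum_i\sum_{j\le k}w_{ij}^\rho .$$

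We call $-E$ the *loss reduction*. It vanishes when all neurons are orthogonal, and its maximum is $n$ when $n\le k$. Local minima are taken on the product of spheres and need not be strict. All descriptions are up to the signs of the students.

### 1.3 Contributions

In section 2, we prove an inequality that forces the students around a teacher to be equiangular up to weights, and use it to classify the local minima for one teacher. In section 3, we treat many teachers and find the worst local minimum. Section 4 gives consequences for distillation. Every proof sketch is completed in the appendices.

## 2 Critical point analysis

### 2.1 Derivatives

Define the *stress matrix* $S$ by

$$S_{il}=G_{il}^p\quad(i\ne l),\qquad S_{ii}=\sum_{j\le k}w_{ij}^\rho-\sum_{l\ne i}G_{il}^\rho .$$

The spherical gradient vanishes exactly when

$$\sum_lS_{il}w_l=\sum_{j\le k}w_{ij}^pv_j\qquad\text{for all }i.\tag{1}$$

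At a critical point, the second derivative of $E$ along any curve with velocities $u_i\perp w_i$ is $\rho Q(U)$, where

$$Q(U)=\sum_{i,l}S_{il}u_i^\top u_l+p\sum_{i<l}G_{il}^{\rho-2}(u_i^\top w_l+w_i^\top u_l)^2-p\sum_i\sum_{j\le k}w_{ij}^{\rho-2}u_{ij}^2.\tag{2}$$

**Lemma 2.1 (Positive stress).** *Let $W$ be a local minimum.*

*(a) $S\succeq0$ if $n<d$, or if $k=1$, or if $n=k=d<\rho$.*

*(b) If $n\le k$, the students lie in the span of at most $2n$ teachers.*

*Proof Sketch.* Move the students along a direction orthogonal to all of them, or rotate them together. Neither motion changes $G$ to first order. See appendix A.1. □

### 2.2 An inequality at each teacher

Fix a teacher, say $v=v_1$, and suppose $a=Wv\ne0$. Set

$$A=\sum_ia_i^\rho,\quad\kappa=A^{1/p},\quad z_i=\frac{a_i}{\sqrt\kappa},\quad w_i'=w_i-a_iv,\quad F=\sum_iz_i^pw_i'.$$

From these definitions,

$$z_i^2\le|a_i|^{(\rho-2)/p}\le1,\qquad\sum_iz_i^\rho=\kappa^{h-1}.\tag{3}$$

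Put $c=\kappa^{h-1}(\kappa-1)$ and $f(t)=t^{h-1}(1-t)$. On $[0,1]$, the function $f$ increases up to $t_*=1-1/h$ and then decreases.

**Lemma 2.2.** *At a critical point with $S\succeq0$, every $i$ satisfies*

$$D_i:=\sum_{l\ne i}(G_{il}^p-z_i^pz_l^p)(G_{il}-z_iz_l)\le\sum_{j=2}^kw_{ij}^\rho-z_i^pF^\top w_i',\tag{4}$$

$$z_i\big(f(z_i^2)-c\big)=F^\top w_i'-\sum_{l\ne i}z_l^p(G_{il}-z_iz_l).\tag{5}$$

*Proof.* By (1), $(Sa)_i=a_i^p$ and $a^\top Sa=A$. The matrix $\tilde S=S-Saa^\top S/A$ is positive semidefinite by Cauchy–Schwarz. It annihilates $a$ and has entries $S_{il}-z_i^pz_l^p$.

The matrix $G-zz^\top$ differs from the Gram matrix of the $w_l'$ by a multiple of $aa^\top$. Computing the $i$th diagonal entry of $\tilde S(G-zz^\top)$ in two ways gives

$$D_i+\tilde S_{ii}(1-z_i^2)=\sum_l\tilde S_{il}\,w_l'^\top w_i'=\sum_{j=2}^kw_{ij}^\rho-z_i^pF^\top w_i'.$$

This proves (4). For (5), take the inner product of $\sum_lz_l^pw_l=\sqrt A\,v+F$ with $w_i$ and use (3). □

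Since $p$ is odd, every summand of $D_i$ is nonnegative.

### 2.3 Tight-balance simplices

For $M\ge2$, the function

$$\Theta_M(t)=\frac1{Mt^h}\Big(1+\frac{1-t}{Mt}\Big)^{h-1}$$

decreases from $\infty$ to $1/M$ on $(0,1]$. Let $\tau_M$ solve $\Theta_M(\tau_M)=1$. A *tight-balance $M$-simplex* at $v$ is a set of $M$ students with

$$w_i^\top w_l=\tau_M\quad(i\ne l),\qquad w_i^\top v=\alpha_M:=\sqrt{\tau_M+(1-\tau_M)/M}.$$

Their mean is $\alpha_Mv$. The case $M=2$ is the one-teacher version of Ottlik's critical point. The simplex has loss reduction $g_M=M\alpha_M^\rho-\binom M2\tau_M^\rho$, and we set $g_0=0$ and $g_1=1$.

For fixed $M$ and $\rho\to\infty$, we have $\Theta_M(1-s/h)\to e^{s(1+1/M)}/M$. Therefore

$$\tau_M^h\to M^{-M/(M+1)},\qquad M\alpha_M^\rho\to M^{2/(M+1)},\qquad g_M\to\frac{M+1}{2M}M^{2/(M+1)}.\tag{6}$$

In particular, the vertices lie within $O(\rho^{-1/2})$ of $v$.

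### 2.4 Minima for one teacher

**Theorem 2.3 (Capacity of a teacher).** *Let $k=1$ and $2\le n\le d$. Then $W$ is a local minimum if and only if both of the following hold.*

- *Some $M$ students form a tight-balance $M$-simplex at the teacher, where $M\in\{2,3,4\}$ if $\rho\le8$ and $M\in\{2,3\}$ if $\rho\ge10$.*
- *Each remaining student is orthogonal to the teacher and to all other students.*

*Proof Sketch.* Summing (4) gives $G_{il}=z_iz_l$. By (5), every nonzero $z_i^2$ is then one of the two roots of $f=c$. A student on the smaller root gives a descent direction. So the simplex is regular, and it is stable exactly when $\tau_M>t_*$. See appendices A.2 to A.4. □

| Name | $M$ | Local minimum when $k=1$, $n\ge2$ | Limit of $g_M$ |
|---|---|---|---|
| Copy | 1 | never | $1$ |
| Pair | 2 | all even $\rho\ge4$ | $3\cdot2^{-4/3}\approx1.19$ |
| Triangle | 3 | all even $\rho\ge4$ | $2/\sqrt3\approx1.15$ |
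| Tetrahedron | 4 | $\rho=4,6,8$ | $\approx1.09$ |
| Larger simplex | $\ge5$ | never | see (6) |

Table 1: Groups of students around a single teacher.

## 3 Generalizing to many teachers

### 3.1 At most three students near each teacher

**Theorem 3.1.** *There are absolute constants $C,\eta>0$ with the following property. Call a student* near *the teacher $v$ if $|w_i^\top v|\ge e^{-\eta}$. Let $\rho\ge C\log(2n)$, and let $W$ be a local minimum with $S\succeq0$, which is automatic if $n<d$. Then each teacher has $M\le3$ near students. They lie within $e^{-\eta\rho/3}$ of the teacher if $M=1$, and of a tight-balance $M$-simplex at the teacher if $M\ge2$.*

*Proof Sketch.* For students close to $v$, inequality (4) holds with an exponentially small error. It also shows that these students barely interact with the others. The one-teacher argument then applies with errors. See appendix B.1. □

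### 3.2 Minima in the exact and under-parameterized regimes

**Theorem 3.2 (All local minima).** *There is an absolute constant $C$ such that the following holds for $n\le k\le d$ and $\rho\ge(2n)^C$.*

*(a) At a local minimum, every student is near a teacher. The students near $v_j$ number $M_j\le3$ and are arranged as in Theorem 3.1. Moreover,*

$$L(W)=\frac{n+k}2-\sum_jg_{M_j}+O(e^{-\eta\rho/4}).$$

*(b) Every $(M_j)\in\{0,1,2,3\}^k$ with $\sum_jM_j=n$ occurs at some local minimum.*

*Proof Sketch.* For (a), rotate together all students that are near no teacher. Teachers without near students contribute negative curvature. Pairs and triangles could block the rotation, but $S\succeq0$ makes their effect small. A copy almost cancels its teacher, and letting it move along with the rotation produces negative curvature again. For (b), the lower bound behind Theorem 2.3 gives an energy barrier that is uniform in $\rho$. See appendices B.2 and B.3. □

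**Corollary 3.3 (The worst local minimum).** *Under these hypotheses, every local minimum has students near at least $\lceil n/3\rceil$ teachers. Its loss reduction is at least $\big(2/(3\sqrt3)-o(1)\big)n$ as $\rho\to\infty$. The first bound is attained for every $n$, and the second when $3$ divides $n$.*

*Proof.* By (6), the reductions per student $g_M/M$ tend to $1$, $0.595\ldots$ and $2/(3\sqrt3)=0.384\ldots$ for $M=1,2,3$. Apply both parts of Theorem 3.2. □

## 4 Broader connections

Under the hypotheses of Theorem 3.2, a local minimum can be diagnosed from the student weights alone. Two students share a teacher exactly when $|G_{il}|>1/2$. After aligning signs, the normalized mean of each group recovers its teacher with exponentially small error, although the members of a pair or triangle are at distance of order $\rho^{-1/2}$ from it. No student averages several teachers, so superposition is absent at all local minima in this regime.

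Our question parallels the ionization problem, which asks how many electrons a nucleus can bind. Lieb (1984) proved that a nucleus of unit charge binds at most two. Here the interaction has short range, and we count all local minima, including metastable ones.

## 5 Discussion and future directions

The one-teacher classification is complete for $n\le d$. Our many-teacher theorems need the degree to be large relative to the width, and we have not computed their constants. We do not know whether every local minimum learns a constant fraction of the teachers when $\rho$ is fixed and $n=k\to\infty$. We also do not know whether tetrahedra occur when $n\le k$ and $\rho\le8$. Finally, our results describe the landscape and do not say how often gradient flow reaches each minimum.

## References

Y. Arjevani and G. Vinograd. Symmetry & critical points for symmetric tensor decomposition problems. arXiv:2306.07886, 2023.

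Y. Chen, D. Song, X. Xi, and Y. Zhang. Local minima structures in Gaussian mixture models. arXiv:2009.13040, 2020.

R. Connelly. Rigidity and energy. *Inventiones Mathematicae*, 66, 1982.

J. Huang, B. Loureiro, and S. Sarao Mannelli. Sharp description of local minima in the loss landscape of high-dimensional two-layer ReLU neural networks. arXiv:2604.09412, 2026.

M. Journée, F. Bach, P.-A. Absil, and R. Sepulchre. Low-rank optimization on the cone of positive semidefinite matrices. *SIAM Journal on Optimization*, 20, 2010.

E. H. Lieb. Bound on the maximum negative ionization of atoms and molecules. *Physical Review A*, 29, 1984.

R. O'Donnell. *Analysis of Boolean Functions*. arXiv edition, 2021.

B. Ottlik. Gradient flow dynamics of teacher-student distillation with the squared loss. Manuscript.

R. T. Powers and E. Størmer. Free states of the canonical anticommutation relations. *Communications in Mathematical Physics*, 16, 1970.

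W. Qian, Y. Zhang, and Y. Chen. Structures of spurious local minima in $k$-means. arXiv:2002.06694, 2020.

Y. Ren, E. Nichani, D. Wu, and J. D. Lee. Emergence and scaling laws in SGD learning of shallow neural networks. arXiv:2504.19983, 2025.

I. Safran and O. Shamir. Spurious local minima are common in two-layer ReLU neural networks. *ICML*, 2018.

K. J. Sandbrink, F. Martinelli, A. van Meegen, W. Gerstner, and J. Brea. Teacher geometry shapes learnability in teacher-student networks. arXiv:2609.09595, 2026.

B. Şimşek, A. Bendjeddou, and D. Hsu. Learning Gaussian multi-index models with gradient flow: Time complexity and directional convergence. arXiv:2411.08798, 2024.

## A Critical point analysis proofs

### A.1 Proof of Lemma 2.1

(a) Suppose $W\zeta=0$ for a unit vector $\zeta$. For any $y\in\mathbb R^n$, taking $u_i=y_i\zeta$ in (2) gives

$$y^\top Sy\ge p\sum_i\sum_{j\le k}y_i^2w_{ij}^{\rho-2}\zeta_j^2\ge0.\tag{7}$$

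If there is no such $\zeta$, then $W$ is square and invertible, and it suffices to show $B=W^\top SW\succeq0$. By (1), column $j$ of $B$ is $\sum_iw_{ij}^pw_i$ for $j\le k$ and is zero for $j>k$. If $k=1$, symmetry forces $B=Av_1v_1^\top\succeq0$.

Now let $n=k=d$, so that every $B_{jj}=\sum_iw_{ij}^\rho$ is positive. Take orthonormal eigenvectors $\xi_s$ of $B$ with eigenvalues $\lambda_s$, and suppose $\lambda_1<0$. For $s\ge2$, the rotation $u_i=(w_i^\top\xi_1)\xi_s-(w_i^\top\xi_s)\xi_1$ preserves $G$. It satisfies $\sum_iw_{ij}^pu_{ij}=(\lambda_1-\lambda_s)\xi_{1j}\xi_{sj}$. By (2) and Cauchy–Schwarz,

$$\lambda_1+\lambda_s\ge p\sum_{i,j}w_{ij}^{\rho-2}u_{ij}^2\ge p(\lambda_s-\lambda_1)^2\sum_j\frac{\xi_{1j}^2\xi_{sj}^2}{B_{jj}}.$$

In particular $\lambda_s>0$. Divide by $\lambda_s-\lambda_1$ and sum over $s\ge2$ to obtain

$$n-1\ge p\sum_j\xi_{1j}^2\frac{B_{jj}-\lambda_1}{B_{jj}}\ge p.$$

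This contradicts $\rho>n$.

(b) Let $X$ consist of the first $k$ columns of $W$, and suppose another column $y$ is nonzero. Since $k\ge n$, there is $\zeta\ne0$ with $X\zeta\in\mathbb Ry$. Replacing $X$ by $X+sy\zeta^\top$ adds $\omega(s)yy^\top$ to $XX^\top$, where $\omega$ is a polynomial vanishing at $0$. Multiplying the column $y$ by $\sqrt{1-\omega(s)}$ restores $G$. Along this curve $E$ is strictly concave in $s$, which is impossible at a local minimum. So the students lie in the span of the teachers.

Let $P$ project onto the span of the students, and put $\ell_j=\|Pv_j\|^2$. Suppose $Wv_j\ne0$ and $\ell_j<1$. Apply (7) with $y=Wv_j$ and $\zeta$ proportional to $(I-P)v_j$. Since $y^\top Sy=\sum_iw_{ij}^\rho$, we get $1\ge p(1-\ell_j)$. Thus $\ell_j\ge2/3$ for every nonzero column. As $\sum_j\ell_j\le n$, there are at most $3n/2$ nonzero columns. □

### A.2 A family of test configurations

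For $1\le M\le d$ and $t\in(0,1)^M$, define

$$m_i=t_i^h,\quad N=\sum_im_i,\quad\sigma=\sum_i\frac{t_i}{1-t_i},\quad K=1+\frac1\sigma,\quad\theta=\frac{K^{h-1}}N.$$

Let $q\in\mathbb R^M$ be the positive unit vector with $q_i^2=t_i/((1-t_i)\sigma)$. Let $e_i$ be the standard basis of $\mathbb R^M$, and let $R_q$ be the reflection exchanging $q$ and $-e_M$. It maps $q^\perp$ onto $\mathbb R^{M-1}$, which we identify with a subspace of $v^\perp$. Define $W(t)$ by

$$w_i(t)=\sqrt{Kt_i}\,v+\sqrt{1-t_i}\,R_q(e_i-q_iq).$$

These are unit vectors with pairwise inner products $\sqrt{t_it_l}$. Their one-teacher energy is

$$\mathcal E(m)=\sum_{i<l}m_im_l-K^hN.$$

If all $t_i$ are equal, then $\theta=\Theta_M(t_1)$.

For $0<c\le f(t_*)$, let $t_-\le t_*\le t_+$ be the roots of $f=c$ in $(0,1)$, and put $m_\pm=t_\pm^h$.

**Lemma A.1.** *If $c<f(t_*)$, then $t_-t_+<t_*^2$, $\;t_*/t_-+t_*/t_+>2$, and $m_-+m_+<1$.*

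*Proof.* For $x<0$, the function $g(x)=\log f(e^x)=(h-1)x-\sum_{r\ge1}e^{rx}/r$ has $g'''<0$. Its derivative vanishes at $x_*=\log t_*$. Hence $g(x_*+s)<g(x_*-s)$ for $0<s<-x_*$, which gives the first claim. The second follows by the AM–GM inequality.

Since $dm_\pm/dc=(t_*/t_\pm-1)^{-1}$, the second claim shows that $m_-+m_+$ strictly decreases in $c$. Its limit as $c\to0$ is $1$. □

**Lemma A.2 (Descent directions).** *Suppose $f(t_i)=c>0$ for all $i$. If $M=1$, then $\theta\ge1+c$. If some $t_i=t_-<t_*$, then either $\theta\ge1+c$ or there is $\dot m$ with $\|\dot m\|\le M$ and*

$$\nabla^2\mathcal E[\dot m,\dot m]\le M^2|1-\theta|-\frac\theta2m_-(t_*-t_-).$$

*Proof.* Here $K=1+c/N$, so $N<1$ implies $\theta\ge1+c$. This covers $M=1$. By Lemma A.1, it also covers $M=2$ with one entry on each root.

For the remaining cases we compute the Hessian. At a general point put $c_i=f(t_i)$ and $\bar c=N/\sigma$. Then $\sigma=\sum_im_i/c_i$ and $\partial\sigma/\partial m_i=(c_i+m_i)/(hc_i^2)$. It follows that

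$$\frac{\partial\mathcal E}{\partial m_i}=(1-\theta)(N-m_i)+\theta\Big[\bar c\Big(\frac{\bar c}{c_i}-1\Big)+m_i\Big(\frac{\bar c^2}{c_i^2}-1\Big)\Big].$$

Differentiate at our point in a direction with $\sum_i(N-m_i)\dot m_i=0$. The term containing $\dot\theta$ drops out, leaving

$$\nabla^2\mathcal E[\dot m,\dot m]=(1-\theta)(\dot N^2-\|\dot m\|^2)-\theta\sum_i\Big(1+\frac{2m_i}c\Big)\dot m_i(\dot c_i-\dot{\bar c}),\tag{8}$$

where $\dot c_i=(t_*/t_i-1)\dot m_i$ and $\dot{\bar c}=\sum_im_i\dot c_i/N$.

*At least two entries equal $t_-$.* Give two of them velocities $1$ and $-1$, and keep the rest fixed. Then $\dot{\bar c}=0$, and the sum in (8) is at least $2(t_*-t_-)$.

*Exactly one entry equals $t_-$, and $M\ge3$.* Give it velocity $\lambda=M-2+m_-/m_+$, and give all others velocity $-1$. This direction satisfies the constraint, with $|\dot N|\le1$ and $\|\dot m\|\le M$. By Lemma A.1,

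$$\dot c_--\dot c_+\ge(\lambda-1)(t_*/t_--1)\ge m_-(t_*-t_-).$$

The mean $\dot{\bar c}$ puts weight at most $1/2$ on $\dot c_-$. So every summand in (8) is nonnegative, and the one for $t_-$ is at least $m_-(t_*-t_-)/2$. □

### A.3 Proof of Theorem 2.3: necessity

Let $W$ be a local minimum. Then $a\ne0$, since otherwise a small common rotation in the plane of $w_1$ and $v$ lowers $E$. By Lemma 2.1, we may sum (4) to get $\sum_iD_i+\|F\|^2\le0$. Hence $F=0$ and $G_{il}=z_iz_l$ for $i\ne l$.

Students with $z_i=0$ are therefore orthogonal to everything else. Let $M$ count the other students, choose their signs so that $z_i>0$, and put $t_i=z_i^2$. By (5), $f(t_i)=c$.

If $c=0$, then $\kappa=1$ and every $t_i=1$, so $M=1$ by (3). Say $w_1=v$ and $w_2=u\perp v$. Move these students to $v\cos y-u\sin y$ and $v\sin x+u\cos x$, with $y=x^p$. For small $x>0$ the energy becomes

$$\sin^\rho(x-y)-\sin^\rho x-\cos^\rho y=-1-hx^{2p}+o(x^{2p})<-1,$$

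a contradiction.

So $c>0$. By (3), $N=\kappa^{h-1}$, and hence $K=1+c/N=\kappa$ and $\theta=1$. Comparing Gram matrices, the $M$ students equal $W(t)$ up to an isometry fixing $v$. They are linearly independent, so varying $t$ keeps them within their span and orthogonal to the remaining students. Thus $m$ is a local minimum of $\mathcal E$.

Lemma A.2 now gives $M\ge2$ and $t_i=t_+$ for all $i$. Since $\theta=1$, we have $\tau_M=t_+\ge t_*$. This inequality is equivalent to $\Theta_M(t_*)\ge1$, and

$$M\Theta_M(t_*)=\Big(1+\frac1{h-1}\Big)^h\Big(1+\frac1{M(h-1)}\Big)^{h-1}.$$

The first factor decreases to $e$ as $h$ grows. The second lies in $[1+1/M,e^{1/M}]$. We compare their product with $M$.

- For $M\le3$, it exceeds $4e/3>3$.
- For $M=4$ and $h=2,3,4$, it equals $5$, $2187/512$ and $8788/2187$, all larger than $4$.
- For $M\ge4$ and $h\ge5$, it is at most $(5/4)^5e^{1/4}<3.92$.
- For $M\ge5$, it is at most $4.8$ if $h=2$, and at most $(3/2)^3e^{1/5}<4.2$ if $h\ge3$.

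So $\tau_M>t_*$ for the listed values of $M$, and $\tau_M<t_*$ for all others. □

### A.4 Proof of Theorem 2.3: sufficiency

Fix a listed $M$ and the constant $\kappa_0=\alpha_M^2/\tau_M$. Then $\kappa_0^{h-1}=M\tau_M^h$ and $\kappa_0^{h-1}(\kappa_0-1)=f(\tau_M)$. For an arbitrary configuration, put $z_i=a_i/\sqrt{\kappa_0}$, $m_i=z_i^\rho$ and $N=\sum_im_i$. Convexity and projection onto $v$ give

$$G_{il}^\rho\ge\rho(z_iz_l)^pG_{il}-p(z_iz_l)^\rho,\qquad\Big\|\sum_iz_i^pw_i\Big\|^2\ge\kappa_0N^2.$$

Summing over $i<l$ yields

$$E\ge\Big(h\kappa_0-\frac p2\Big)N^2-\kappa_0^hN+\sum_i\Big(\frac p2m_i^2-hm_i^{2-1/h}\Big).$$

Bound the convex quadratic in $N$ below by its tangent at $\kappa_0^{h-1}$, which has slope $pf(\tau_M)$. We obtain

$$E\ge\text{const}+\sum_i\psi(m_i),\qquad\psi'(m)=p\big(f(\tau_M)-f(m^{1/h})\big).\tag{9}$$

Every step is an equality at the configurations in the theorem. There each $m_i$ is $0$ or $\tau_M^h$. Both are local minima of $\psi$ on $[0,\infty)$, because $\psi'(0)>0$, $\psi'(\tau_M^h)=0$ and $\psi''(\tau_M^h)=p(1-t_*/\tau_M)>0$. □

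## B Many-teacher proofs

### B.1 Proof of Theorem 3.1

Fix a sufficiently small absolute constant $\eta$. If no $C$ worked, there would be a sequence of counterexamples with $\log(2n)=o(\rho)$. We show that the conclusion eventually holds along any such sequence. Write $X\lesssim Y$ for $X\le e^{o(\rho)}Y$.

Use the notation of section 2.2, and assume some student is near $v$. Then $e^{-\eta\rho}\le A\le n$, so $(1-o(1))|a_i|\le|z_i|\le e^\eta|a_i|$.

**Step 1: isolating the group.** Let $I=\{i:|a_i|\ge1/2\}$ and $F_I=\sum_{i\in I}z_i^pw_i'$. Then $\|F-F_I\|\le n2^{-p}A^{-1/2}$. Summing (4) over $I$ gives

$$\sum_{i\in I}D_i+\tfrac12\|F\|^2\le n(3/4)^h+\tfrac12\|F-F_I\|^2\le\tfrac12e^{-\rho/8}.$$

Let $J=\{i:|a_i|\ge e^{-1/100}\}$ and $M=|J|$, and choose signs so that $a_i>0$ on $J$. For odd $p$ and real $x,y$,

$$(y^p-x^p)(y-x)\ge\tfrac12x^{p-1}(y-x)^2.$$

So $|z_l|^{h-1}|G_{il}-z_iz_l|\lesssim e^{-\rho/16+\rho/200}$ for $i\in J$ and all $l\ne i$. Together with (5), this gives, for $i\in J$,

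$$|f(z_i^2)-c|\le e^{-\rho/20},\qquad|G_{il}-z_iz_l|\le e^{-\rho/20}\quad(l\in J\setminus\{i\}).\tag{10}$$

For $i\in J$ and $l\notin J$ we have

$$|z_l|\le e^{-1/150},\qquad|G_{il}|\le e^{-1/200}.\tag{11}$$

The first bound holds because $\eta$ is small. If the second failed, one summand of $D_i$ would be at least a constant times $e^{-\rho/200}$.

**Step 2: the case $c\le e^{-2\eta\rho}$.** Here $\kappa\le1+e^{-2\eta\rho}$, so $\sum_iz_i^\rho\le1+o(1)$. By (10), a near student has $1-z_i^2\lesssim e^{-\eta\rho}$, and so $z_i^\rho\to1$. There is therefore only one near student. By (3) it satisfies $1-a_i\lesssim e^{-\eta\rho}$, which gives the claimed distance to $v$.

**Step 3: the case $c>e^{-2\eta\rho}$.** Call a quantity *small* if it is $O(e^{-b\rho})$ and *moderate* if it is $O(e^{B\eta\rho})$, where $b,B>0$ are absolute and independent of $\eta$. The quantities $n$, $\rho$ and $1/c$ are moderate. We multiply small by moderate quantities only a bounded number of times, so we may choose $\eta$ such that all these products are small.

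Let $c'=\min(c,f(t_*))$. By (10), $c-c'$ is small. For $i\in J$, let $t_i$ be the root of $f=c'$ on the same side of $t_*$ as $z_i^2$. Since $(\log f)''\le-1$,

$$\tfrac12(t_i-z_i^2)^2\le|\log f(z_i^2)-\log c'|.$$

Thus $t_i-z_i^2$ is small. Form $N$, $K$, $\theta$ and $W(t)$ as in appendix A.2. By (3) and (11), $N-\kappa^{h-1}$ is small. Since $\kappa>1$ and $K=1+c'/N$, both $K-\kappa$ and $\theta-1$ are small.

By (10), the Gram matrices of $(v,W_J)$ and $(v,W(t))$ differ by a small amount. For matrices $Y,Y'$ of equal size, the orthogonal Procrustes formula and the inequality of Powers and Størmer (1970) give

$$\min_{O\text{ orthogonal}}\|Y-Y'O\|_F^2\le\|(YY^\top)^{1/2}-(Y'Y'^\top)^{1/2}\|_F^2\le\|YY^\top-Y'Y'^\top\|_*,$$

where $\|\cdot\|_*$ is the trace norm. Apply this to the components in $v^\perp$. After an isometry fixing $v$, the distance from $W(t)$ to $W_J$ is small.

Freeze the students outside $J$. Up to a constant, $E$ is the one-teacher energy of $W_J$ plus the terms $G_{il}^\rho$ with $l\notin J$ and $-w_{ij}^\rho$ with $j\ge2$. By (11) and $\|w_i'\|^2\le1/50$, these extra terms have small first and second derivatives. The one-teacher energy has moderate derivatives up to third order. So at $W(t)$ its spherical gradient is small, and its Hessian is bounded below by minus a small quantity.

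The map $m\mapsto W(t)$ has moderate first and second derivatives, because $t_i\ge c'$, $1-t_i\ge c'$ and $m_i\ge c'^2$. By the chain rule, $\nabla^2\mathcal E$ is also bounded below by minus a small quantity.

Apply Lemma A.2 at level $c'$. The alternative $\theta\ge1+c'$ is impossible, since $(\theta-1)/c'$ is small. So $M\ge2$, and either all $t_i=t_+$ or $t_*-t_-$ is small. In the latter case $t_+-t_-$ is small by Lemma A.1. In both cases every $t_i-t_+$ is small, and hence so is $\Theta_M(t_+)-1$.

It follows that $\Theta_M(t_*)\ge1-o(1)$. Appendix A.3 gives $\Theta_M(t_*)<0.98$ for $M\ge4$ and $h\ge5$, so $M\le3$. Finally, $(\log\Theta_M)'\le-h$, so $t_+-\tau_M$ is small. Thus $W_J$ is at small distance from a tight-balance simplex. Since $\alpha_M\to1$, the set $J$ consists exactly of the near students. □

### B.2 Proof of Theorem 3.2(a)

As before, it suffices to consider sequences with $\log(2n)=o(\log\rho)$. Lemma 2.1 gives $S\succeq0$, so Theorem 3.1 applies. The lemma also lets us work in the span $\mathbb R^r$ of $r\le2n$ teachers. Call a teacher *empty*, *copied* or *crowded* if it has zero, one or more near students, respectively. Choose signs so that near students have positive overlap with their teachers.

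Write $\nu$ for any *negligible* quantity, meaning one of size $O(\rho^{-b\rho})$ for a constant $b>0$. A near student is within $O(\rho^{-1/2})$ of its teacher. Its interactions with other teachers and their near students are therefore negligible, as are the derivatives of these interactions. The loss formula follows once all students are shown to be near.

Splitting at $|x|=\rho^{-0.01}$ gives an estimate that we use repeatedly:

$$|x|^{s-i}\le\rho^{0.04}x^s+\nu\qquad(|x|\le1,\ s\in\{\rho,2\rho\},\ 0\le i\le4).\tag{12}$$

Suppose the set $\mathcal F$ of students near no teacher is nonempty. We will show that all their coordinates are too small for them to be unit vectors.

**Step 1: copied teachers.** Let $w_l$ be the only student near $v_j$. Put

$$\varepsilon=v_j-w_l,\qquad\gamma=\gamma_j=\max_{i\in\mathcal F}|G_{il}|,\qquad\Phi=\sum_{i\in\mathcal F}G_{il}^pw_i.$$

By Theorem 3.1, $\|\varepsilon\|\le e^{-\eta\rho/3}$, so $\gamma\le e^{-\eta/2}$. Equation (1) reads $\Phi=w_{lj}^pv_j-S_{ll}w_l+O(\nu)$. Projecting onto $w_l^\perp$, and separately pairing with $\varepsilon$, gives

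$$\|\varepsilon\|\le2n\gamma^p+\nu,\qquad\Phi^\top\varepsilon=(w_{lj}^p+S_{ll})(1-w_{lj})+O(\nu)\ge-\nu.\tag{13}$$

Let $\Gamma$ be the maximum of $\gamma_j^{2\rho}$ over copied teachers, or $0$ if there are none.

**Step 2: crowded teachers.** Let $Z$ be the sum of $G_{il}^\rho$ over $i\in\mathcal F$ and all $l$ near crowded teachers. The students near a crowded $v_j$ have mean $\alpha_Mv_j+O(e^{-\eta\rho/3})$. By (6), $M\alpha_M^\rho$ tends to $2^{2/3}$ or $\sqrt3$, both larger than $3/2$. Apply Jensen's inequality when $|w_{ij}|\ge\rho^{-0.01}$, and note that the other terms are negligible. This gives

$$\sum_{i\in\mathcal F}\ \sum_{j\text{ crowded}}w_{ij}^\rho\le\tfrac23Z+\nu.\tag{14}$$

Let $\Pi$ project onto the span of the crowded teachers. Pair (1) with $\Pi w_i$ and sum over $i\in\mathcal F$. The principal submatrix of $S$ on $\mathcal F$ is positive semidefinite, so

$$\sum_{i\in\mathcal F}\ \sum_{l\notin\mathcal F}G_{il}^p\,w_i^\top\Pi w_l\le\tfrac23Z+\nu.$$

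If $l$ is near a crowded teacher, then $\|\Pi w_l-w_l\|=O(\rho^{-1/2})$. By (12), its summand is at least $(1-o(1))G_{il}^\rho-\nu$. If $l$ is near a copied teacher, then $\|\Pi w_l\|\le\|\varepsilon\|$. By (13), its summand has absolute value at most $2n\gamma^{2p}+\nu$. Since $n=\rho^{o(1)}$, another use of (12) yields

$$Z\le\rho^{0.1}\Gamma+\nu.\tag{15}$$

**Step 3: a lower bound on the rotational curvature.** Take an orthonormal basis $(\xi_s)$ of $\mathbb R^r$. Let $U^{st}$ give velocity $(\xi_s\xi_t^\top-\xi_t\xi_s^\top)w_i$ to each $i\in\mathcal F$, and velocity zero to the other students. Set $T=\sum_{s<t}Q(U^{st})$.

These rotations preserve inner products within $\mathcal F$, and the sum of their second derivatives is the spherical Laplacian. For a unit vector $u$, that Laplacian sends $(u^\top w)^\rho$ to $-\rho\,\phi(u^\top w)$, where

$$\phi(x)=(\rho+r-2)x^\rho-px^{\rho-2}.$$

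Hence, for every choice of basis,

$$T=\sum_{i\in\mathcal F}\Big(\sum_{j\le r}\phi(w_{ij})-\sum_{l\notin\mathcal F}\phi(G_{il})\Big).\tag{16}$$

For a copied teacher with student $w_l$, take $\xi_1=w_l$. Choose $\xi_2$ so that a student attaining $\gamma$ lies in the span of $\xi_1$ and $\xi_2$. Let $U'$ move only $w_l$, with velocity $\xi_2$. By (2), $Q(U')\le1+o(1)$, and the associated bilinear form satisfies

$$Q(U^{12},U')=\sum_{i\in\mathcal F}\big(pG_{il}^{\rho-2}(\xi_2^\top w_i)^2-G_{il}^\rho\big)\ge p\gamma^{\rho-2}(1-\gamma^2)-n\gamma^\rho.$$

The right side is at least a constant times $\rho\gamma^\rho$. Since $Q\succeq0$, we have $T\ge Q(U^{12})$, and Cauchy–Schwarz gives a constant $b>0$ with

$$T\ge b\rho^2\Gamma.\tag{17}$$

This also holds when no teacher is copied.

**Step 4: an upper bound on the rotational curvature.** Group the terms of (16) by teacher.

For an empty teacher, $|w_{ij}|<e^{-\eta}$ gives $\phi(w_{ij})\le-w_{ij}^\rho$.

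For the crowded teachers, use $|\phi(x)|\le3\rho x^{\rho-2}$. By (12), (14) and (15), their total contribution is at most $\rho^{1.2}\Gamma+\nu$.

A copied teacher contributes

$$\sum_{i\in\mathcal F}\big(\phi(G_{il}+\varepsilon^\top w_i)-\phi(G_{il})\big).$$

This is negligible if $\gamma<\rho^{-0.01}$. Otherwise $\rho\|\varepsilon\|/\gamma\to0$, and we expand to first order in $\varepsilon$. The Taylor remainder is $O(n\rho^3\gamma^{\rho-4}\|\varepsilon\|^2)$, which is at most $\gamma^{2\rho}+\nu$ by (13).

For the linear term, use $y^{p-2}(1-y^2)\le2/p$ on $[0,1]$. It shows that for $|x|\le\gamma$,

$$\phi'(x)=-\beta x^p+O(\rho\gamma^{p-2}),\qquad\beta=p(\rho-2)\gamma^{-2}-\rho(\rho+r-2)\in[0,\rho^3].$$

By (13), the linear term is

$$-\beta\,\Phi^\top\varepsilon+O(n\rho\gamma^{p-2}\|\varepsilon\|)\le O(n^2\rho\gamma^{2\rho-4})+\nu\le\rho^{1.1}\gamma^{2\rho}+\nu.$$

**Step 5: the contradiction.** Combining step 4 with (17) gives

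$$b\rho^2\Gamma+\sum_{i\in\mathcal F}\ \sum_{j\text{ empty}}w_{ij}^\rho\le\rho^{1.3}\Gamma+\nu.$$

So $\Gamma$ and the sum on the left are negligible. By (15), so is the sum in (14). For copied teachers, $|w_{ij}|\le\gamma_j+e^{-\eta\rho/3}$. Thus there is a constant $b'>0$ such that $|w_{ij}|\le\rho^{-b'}$ for all $i\in\mathcal F$ and $j\le r$. This gives $1=\|w_i\|^2\le2n\rho^{-2b'}\to0$, a contradiction. □

### B.3 Proof of Theorem 3.2(b)

Assign $M_j$ students to $v_j$. Define a compact set $\mathcal R$ by imposing one condition on each student $i$ assigned to $v_j$.

- If $M_j=1$, require $w_{ij}^\rho\ge1/2$.
- If $M_j=M\in\{2,3\}$, require $|m_i-\tau_M^h|\le1/100$, where $m_i=(w_{ij}^2/\kappa_0)^h$ as in appendix A.4.

On $\mathcal R$, each student is within $O(\rho^{-1/2})$ of its teacher, up to sign. So $E$ is the sum of the one-teacher energies of the groups, up to a negligible error.

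By (6), $\tau_2^h\to0.629\ldots$ and $\tau_3^h\to0.438\ldots$. On the allowed intervals, uniformly,

$$\psi''(m)=p(1-t_*m^{-1/h})\longrightarrow2(1+\log m)>0.3.$$

By (9), for large $\rho$ each group has energy at least $-g_{M_j}$ on $\mathcal R$. Its energy is at least $-g_{M_j}+10^{-5}$ if one of its conditions is tight. Both statements are immediate when $M_j=1$.

Exact copies and tight-balance simplices give a point of $\mathcal R$ at which every group has energy $-g_{M_j}$. The minimum of $E$ over $\mathcal R$ is therefore attained where no condition is tight. It is a local minimum with the prescribed pattern. □
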